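# The Expressive Power of Recursive Part Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable Markov Logic (TML) organizes a domain into classes and parts, and requires the part hierarchy to be finite. We ask what it can express if a class may have parts of its own class, as when every person has two parents. A knowledge base may then have many Gibbs measures, so the answer to a query is a set of distributions. We determine these sets exactly for knowledge bases with positive rational potentials. They are the convex, effectively closed subsets of the open probability simplex that contain a point with algebraic coordinates, and two recursive parts suffice to obtain all of them. Thus a point probability is always algebraic, while a lower probability can be Chaitin's Ω. We also determine the possible phase diagrams: the sets of parameter values at which a polynomial family of such knowledge bases has several Gibbs measures are exactly the effective $F_\sigma$ sets.

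## Introduction

Many concepts are most naturally defined in terms of themselves. A person has a mother and a father, who are persons, and a region consists of smaller regions. In directed probabilistic languages, recursion of this kind has been studied at length. Recursive probability models have anytime inference algorithms (Pfeffer and Koller 2000), and the termination probabilities of recursive grammars and Markov chains are algebraic numbers (Etessami and Yannakakis 2009).

TML (Domingos and Webb 2012) is an undirected language in which each object has a class, and the class determines the object's parts. Its semantics comes from infinite Markov logic (Singla and Domingos 2007), but its domains are kept finite. A rule such as `Has(Person, Person, Mother)` is therefore excluded, although the syntax can state it and the semantics can interpret it. What does TML express once such rules are allowed?

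The domain becomes an infinite tree, and a knowledge base may be consistent with several measures. Singla and Domingos show that these measures form a convex set, and that small weights make it a single point. One might expect the set to be simple on a tree, where inference reduces to a finite-dimensional recursion (Zachary 1983). The familiar universality results for lattice models rely on tilings of the plane, which can simulate Turing machines (e.g., Hochman and Meyerovitch 2010; Gayral, Sablik, and Taati 2023). Tiling problems on trees are decidable.

In this paper we show that the tree imposes just one restriction. In any computable, locally finite Markov network with positive rational potentials, the answer to a query is a convex set that can be computably approximated from outside. With a recursive part hierarchy it must also contain an algebraic point, and every set of positive distributions meeting these conditions occurs. The same construction yields all possible phase diagrams. To our knowledge, these are the first exact descriptions of either kind for a class of finite-state Markov random fields at positive temperature.

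After some background, we define recursive TML and show how to program it. We then prove the two characterizations, and end with related work and open questions.

## Background

We use two kinds of TML rule. The *subclass rule* `Is(C1, C2) : w` stands for the hard formula $\mathtt{Is}(x,C_1)\Rightarrow\mathtt{Is}(x,C_2)$ together with its converse, which has weight $w$. Subclasses of the same class are disjoint. The *subpart rule* `Has(C1, C2, P)` stands for the hard formula $\mathtt{Is}(x,C_1)\Rightarrow\mathtt{Is}(P(x),C_2)$. The domain consists of a *top object* and everything obtained from it by taking parts. TML permits implicit default subclasses. We use none, so the listed subclasses of a class exhaust it.

A set $F\subseteq\mathbb R^k$ is *effectively closed* if some program enumerates open balls, with rational centers and radii, whose union is the complement of $F$. A set is *effectively $F_\sigma$* if it equals $\bigcup_iF_i$, where one program does this for each $F_i$ given $i$. For example, $[\alpha,\beta]$ is effectively closed iff $\alpha$ and $\beta$ are the limits of computable rational sequences that are respectively nondecreasing and nonincreasing.

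A point is *algebraic* if its coordinates are. A finite system of polynomial equations and inequalities over $\mathbb Q$ that has a real solution has an algebraic one (Tarski 1951).

## Recursive TML

A *positive recursive knowledge base (KB)* consists of a finite set of *types*, a finite set of *part names* $P$, and positive potentials $h(c)$ and $W_P(c,d)$ for all types $c,d$. Every object has one part of each name. We write objects as words: the top object is the empty word, and $uP$ is part $P$ of $u$. A world $\sigma$ assigns a type $\sigma_u$ to each object, and object $u$ contributes the factor

$$h(\sigma_u)\prod_P W_P(\sigma_u,\sigma_{uP}).$$

| Rule | Weight |
|---|---|
| $\mathtt{Is}(\mathtt{Top}_d,\mathtt{Top})$ | $\log h(d)$ |
| $\mathtt{Is}(\mathtt N_{P,c,d},\mathtt N_{P,c})$ | $w_{P,c,d}=\log\big(W_P(c,d)h(d)\big)$ |
| $\mathtt{Is}(\mathtt N_{P,c},\mathtt{Part})$ | $\sum_d w_{P,c,d}$ |
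| $\mathtt{Has}(\mathtt{Top},\mathtt{Part},P)$, $\mathtt{Has}(\mathtt{Part},\mathtt{Part},P)$ | hard |
| $\mathtt{Has}(C,\mathtt N_{P,d},P)$, for each leaf class $C$ with last index $d$ | hard |

Table 1: A positive recursive KB in TML syntax.

Table 1 shows that this is ordinary TML apart from the recursion. An object's type is the last index of its leaf class, and the worlds satisfying the hard formulas correspond one-to-one to assignments of types. An object in $\mathtt N_{P,c,d}$ violates exactly the soft formulas of the siblings of $\mathtt N_{P,c}$ and of $\mathtt N_{P,c,d}$. Its total weight is therefore $w_{P,c,d}$ plus a constant.

A *boundary condition* $\tau$ at depth $j$ fixes the types at that depth. Normalizing the product of the factors of the shallower objects gives a distribution $\mu_j^\tau$ over their types. A *Gibbs measure* is a measure on worlds that, for every $j$, has these conditional distributions given all types at depth $j$ or more. The KB is *determinate* if it has only one Gibbs measure.

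Every weak limit point, as $j\to\infty$, of mixtures of the $\mu_j^\tau$ is a Gibbs measure (Georgii 1988, Chapter 4). In addition, every Gibbs measure and every $\mu_{j+1}^{\tau'}$ restricts to a mixture of the $\mu_j^\tau$. So, for any vector-valued function $\phi$ of the types at depth at most $m$,

$$\{E_\mu\phi:\mu\text{ Gibbs}\}=\bigcap_{j>m}\operatorname{conv}\{E_{\mu_j^\tau}\phi:\tau\},\tag{1}$$

and the polytopes on the right decrease with $j$.

A *query* is a partition of the worlds into nonempty events $Q_0,\dots,Q_k$ that depend on finitely many objects. Its *credal set* is

$$\{(\mu(Q_1),\dots,\mu(Q_k)):\mu\text{ Gibbs}\}.$$

We write $\Delta_k$ for the open simplex $\{a\in\mathbb R^k:a_i>0,\ \sum_i a_i<1\}$.

A KB is *rational* if its potentials are. A *polynomial family* $K_\theta$ has fixed types and part names, and potentials in $\mathbb Q[\theta]$ that are positive for $\theta\in[0,1]$. Below, $\theta$ always ranges over $[0,1]$, and all constants are uniform in it.

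## Programming with Parts

We proceed in three steps. KBs can realize the attractors of multi-affine maps, these attractors can solve recursive polynomial constraints, and such constraints can run a program.

A map $f:(\mathbb R^d)^r\to\mathbb R^d$ is *multi-affine* if it is affine in each of its $r$ vector arguments separately. Our maps have coefficients in $\mathbb Q[\theta]$. Let $\Phi(S)=\operatorname{conv}f(S^r)$, and notice that $\Phi(\operatorname{conv}S)=\Phi(S)$. A *trap* for $f$ is a rational polytope $T$ with $f(T^r)\subseteq\operatorname{int}T$ for all $\theta$. The corresponding *attractor* is $A_\theta=\bigcap_j\Phi^j(T)$. It is nonempty, compact and convex. By compactness $A_\theta=\Phi(A_\theta)$, and $A_\theta$ contains every $S\subseteq T$ with $S\subseteq\Phi(S)$.

The first step represents a point of $T$ as the mean of a random vertex, as in the theory of positive realizations (Benvenuti and Farina 2004). A distribution on vertices carries more information than its mean, and this could create unwanted Gibbs measures. We prevent it by averaging over many parts.

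**Lemma 1** *Let $f$ have trap $T$ and attractor $A_\theta$, and let $o$ be a rational affine map with $o(T)\subseteq\Delta_k$. There are a polynomial family $K_\theta$ with two part names and a query whose credal set is $o(A_\theta)$. Moreover, $K_\theta$ is determinate iff $A_\theta$ is a single point.*

*Proof.* Add unused arguments to make $r$ a power of two. Let $V$ be the vertex set of $T$, and $b$ its average. Choose a slightly larger dilate $T^+$ of $T$ about $b$, and a compact convex set $G\subseteq\operatorname{int}T$ containing $f((T^+)^r)$ for all $\theta$.

*Coordinates.* There is a polynomial map $\pi:\mathbb R^d\to\mathbb R^V$ over $\mathbb Q$, positive on $G$, such that

$$\sum_v\pi_v(z)\,(1,v)=(1,z).$$

To see this, write $z\in G$ as $(1-t)z'+tb$, with $z'\in T$ and a fixed small $t>0$. A triangulation of $T$ with vertex set $V$ gives continuous nonnegative coordinates for $z'$, and hence continuous positive ones for $z$. Approximate these uniformly on $G$ by rational polynomials. Then cancel the small error in the identity by applying to it a rational linear right inverse of $\alpha\mapsto\sum_v\alpha_v(1,v)$.

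*The KB.* Let $N\ge2$ be a power of two, to be fixed below, and let $2^n=rN$. Divide the words of length $n$ over the two part names into $r$ groups of size $N$. Choose a rational $\zeta\in(0,1)$ so small that

$$U(z)=b+(1-\zeta)^{1-n}(z-b)$$

maps $T$ into $T^+$. A type $c$ consists of a *label* in $\{0,\dots,k\}$ and an *entry* $c(\omega)\in V$ for each word $\omega$ with $1\le|\omega|\le n$. Its *value* is

$$\operatorname{val}(c)=f(Ua_1,\dots,Ua_r)\in G,$$

where $a_i$ is the average of its entries in group $i$. Generate the type of an object $u$ from the types of its parts as follows, with independent random choices:

1. Draw $\sigma_u(P)$ from $\pi(\operatorname{val}\sigma_{uP})$.
2. For $1\le|\omega|<n$, let $\sigma_u(P\omega)$ be $\sigma_{uP}(\omega)$ with probability $1-\zeta$, and a uniformly random vertex otherwise.
3. Give $u$ the label $i\ge1$ with probability $o_i(\operatorname{val}\sigma_u)$, and the label $0$ otherwise.

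Let $W_P(c,d)$ be the probability of the entries of $c$ whose words begin with $P$, given that part $P$ has type $d$. Let $h(c)$ be the probability of the label of $c$ given its entries. These are positive polynomials in $\theta$. They are normalized as conditional probabilities, so $\mu_j^\tau$ is the law of this process run upward from $\tau$. The query is the label of the top object.

*The credal set.* Each entry is used to generate at most one other entry, and labels are never used. By induction, the entries at any one depth are independent given $\tau$.

Let $\alpha_u=E\,\pi(\operatorname{val}\sigma_u)$. This is a distribution on $V$ with mean $\bar\alpha_u=E\operatorname{val}\sigma_u$. If $u$ is at least $n$ levels above the boundary, then $\sigma_u(\omega)$ is a draw from $\alpha_{u\omega}$ followed by $|\omega|-1$ noisy copies. Therefore

$$\alpha_u=\Gamma\big((\alpha_{u\omega})_{|\omega|=n}\big)$$

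for a fixed map $\Gamma$ on tuples of distributions. Since $U$ undoes the noise in expectation and $f$ is multi-affine, $\bar\alpha_u=f(m_1,\dots,m_r)$, where $m_i$ is the average of $\bar\alpha_{u\omega}$ over group $i$.

Let $S_j$ be the convex hull of the top object's expected values over all boundary conditions at depth $jn$. We have shown that $S_{j+1}\subseteq\Phi(S_j)$. Equality follows by using the same boundary condition below all members of a group. The set $S_0$ is the hull of the values of all types, and $U(T)\supseteq T$, so $\Phi(T)\subseteq S_0\subseteq T$. By (1), the top object's expected values under Gibbs measures form exactly $A_\theta$. Thus the credal set is $o(A_\theta)$, and $K_\theta$ is not determinate if $A_\theta$ has two points.

*Determinacy.* We use the replacement argument of Lindeberg (1922). Fix all length-$n$ entries of a type but one. The value is then an affine function of the remaining entry, with Lipschitz constant $O(1/N)$. By Taylor's theorem, $\pi(\operatorname{val})$ is an affine function of that entry with Lipschitz constant $O(1/N)$, plus a remainder $O(1/N^2)$. Averaging over the other entries, we find that changing one argument of $\Gamma$ from $\alpha$ to $\alpha'$ changes its output, in $\ell^1$, by at most

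$$\frac CN|\bar\alpha-\bar\alpha'|+\frac C{N^2}\|\alpha-\alpha'\|_1.$$

Here $C$ depends only on $f$, $T$, $T^+$ and $\pi$. Fix $N\ge2Cr$.

Let $\mathcal D_0$ be the set of all distributions on $V$, and let $\mathcal D_{j+1}=\Gamma(\mathcal D_j^{\,rN})$. These sets decrease, and the members of $\mathcal D_j$ have means in $\Phi^j(T)$. Changing the $rN$ arguments one at a time gives

$$\operatorname{diam}\mathcal D_{j+1}\le Cr\operatorname{diam}\Phi^j(T)+\tfrac12\operatorname{diam}\mathcal D_j.$$

If $A_\theta$ is a point, it follows that $\operatorname{diam}\mathcal D_j\to0$. As the boundary recedes, each $\alpha_u$ then converges, uniformly in $\tau$, to a limit independent of $\tau$. By independence, so does the joint law of the entries at any fixed depth. This law determines the law of all types at or above that depth, so the Gibbs measure is unique. □

The second step concerns recursive constraints. Given a polynomial $p(\theta,x,y,z)$ over $\mathbb Q$, with $x,y,z\in\mathbb R^n$, call a set $E\subseteq\mathbb R^n$ *self-supporting* if for every nonzero $x\in E$ there are $y,z\in E$ with $p(\theta,x,y,z)=0$. Unions of self-supporting sets are self-supporting, so there is a largest one, $E_\theta$. It contains $0$.

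We want a map that averages two points and pulls the result toward $0$ unless the constraint holds. The difficulty is that its arguments vary independently over a convex set. To detect disagreement and mixing, we add a second-moment coordinate, a device familiar from convex relaxations (Lasserre 2001).

**Lemma 2** *Suppose $x$ is bounded on the solutions of $p(\theta,x,y,z)=0$. There is a multi-affine map on $\mathbb R^n\times\mathbb R$, with a trap, whose attractor $A_\theta$ projects onto $\operatorname{conv}E_\theta$. If $E_\theta=\{0\}$, then $A_\theta$ is a single point.*

*Proof.* Rescale so that $p=0$ implies $|x|\le1$. For $X=(x,s)$ and $X'=(x',s')$, define

$$e(X)=s-|x|^2,$$
$$D(X,X')=s+s'-2\langle x,x'\rangle=|x-x'|^2+e(X)+e(X').$$

The function $D$ is affine in each argument. For $0\le g\le1$, let

$$B_g=\{X:e(X)\ge-g,\ s\le3\}.$$

This set is compact and convex, and $|x|^2\le4$ on it. "On $B_g$" will mean that all arguments lie in $B_g$.

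*The penalty.* Let $\ell\ge\max(1,\deg p)$. By drawing the factors of each monomial from different copies, we obtain a multi-affine polynomial in $\ell$ copies each of $x$, $y$ and $z$ that equals $p$ when the copies agree.

Take arguments $X_i=(x_i,s_i)$, for $1\le i\le6\ell$, in three groups of size $2\ell$. The groups stand for $x$, $y$ and $z$, and $X_1$ is in the first. Let $\hat p$ and $\hat p'$ be the multi-affine polynomial evaluated on the first and second halves of the groups. Write $i\sim j$ if $i<j$ are in the same group. Polynomials are Lipschitz on bounded sets, so for some integer $M\ge1$,

$$(\hat p-\hat p')^2\le2(M-1)\sum_{i\sim j}|x_i-x_j|^2\quad\text{on }B_1.$$

Define the multi-affine function

$$q=\hat p\hat p'+M\sum_{i\sim j}D(X_i,X_j).$$

On $B_1$ it satisfies

$$q\ge\tfrac12(\hat p^2+\hat p'^2)+\sum_{i\sim j}|x_i-x_j|^2+M(2\ell-1)\sum_{i=1}^{6\ell}e(X_i).$$

This has two consequences.

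(a) For some positive integer $H$, we have $|q|\le H$ on $B_1$ and $q\ge-Hg$ on every $B_g$.

(b) On $B_0$, we have $q=0$ iff $e(X_i)=0$ for $1\le i\le6\ell$, the $x_i$ agree within each group, and the three common values satisfy $p=0$.

*The map.* Let $\varepsilon=1/(50H)$ and $\lambda=\frac12-\varepsilon q$, so that $0.48\le\lambda\le0.52$ on $B_1$. With one more argument $X_0$, define

$$f(X_0,\dots,X_{6\ell})=\lambda X_0+\tfrac12X_1-\big(0,\tfrac18D(X_0,X_1)\big).$$

This is multi-affine because $q$ does not involve $X_0$. Write $X'=(x',s')$ for its value. Then $x'=\lambda x_0+\frac12x_1$, and expanding $|x'|^2$ gives

$$e(X')=(\lambda-\tfrac18)e(X_0)+\tfrac38e(X_1)+(\tfrac\lambda2-\tfrac18)|x_0-x_1|^2+\varepsilon q\big(\lambda|x_0|^2+\tfrac12|x_1|^2\big).\tag{2}$$

*The trap.* On $B_g$, equation (2) and (a) give

$$e(X')\ge-(0.395+0.375+4.08/50)\,g\ge-0.9g.\tag{3}$$

Since $D\ge-2g$ and $s_0\le3$, we also have

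$$s'\le3-\beta+g/4,\qquad\text{where }\beta=3\varepsilon q+(3-s_1)/2.$$

On $B_0$ both terms of $\beta$ are nonnegative. They cannot both vanish, since $q=0$ implies $s_1=|x_1|^2\le1$. By compactness, we can fix $g>0$ so small that $\beta>g/4$ on $B_g$.

The values of $f$ on $B_g$, over all $\theta$, now form a compact subset of $\operatorname{int}B_g$. Any rational polytope $T\subseteq B_g$ containing this subset in its interior is a trap. Iterating (3) shows that $A_\theta\subseteq B_0$, and hence that $q\ge0$ on $A_\theta$.

*The attractor.* Let $E=\{x:(x,|x|^2)\in A_\theta\}$. We first show that $E=E_\theta$.

The set $\hat E=\{(x,|x|^2):x\in E_\theta\}$ lies in $B_0$. Each of its points is a value of $f$ on $\hat E$: for $x\ne0$, use $x$ for $X_0$ and the first group, and its witnesses $y,z$ for the other groups; for $x=0$, use $0$ throughout. So $\hat E\subseteq T$ and $\hat E\subseteq\Phi(\hat E)$, which gives $E_\theta\subseteq E$.

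Conversely, let $x\in E$ be nonzero. By strict convexity, $(x,|x|^2)$ is an extreme point of $B_0$, and hence of $A_\theta=\Phi(A_\theta)$. It is therefore a value of $f$ on $A_\theta$. All four terms of (2) are nonnegative, so all vanish. The third gives $x_0=x_1$. This vector is nonzero because $x$ is, so the fourth gives $q=0$. Thus $x=x_1$, and by (b) $x$ has witnesses in $E$. So $E$ is self-supporting, and $E\subseteq E_\theta$.

Now let $J$ be the projection of $A_\theta$ to $\mathbb R^n$. It is compact and convex, and contains $E_\theta$. Every extreme point of $J$ has the form

$$x=\lambda x_0+\tfrac12x_1+\varepsilon q\cdot0$$

for some arguments in $A_\theta$. This is a convex combination of points of $J$. If $x\ne0$, extremality forces $x_1=x$ and $q=0$. Then $e(X_1)=0$, so $x\in E_\theta$. Hence $J=\operatorname{conv}E_\theta$.

Finally, suppose $E_\theta=\{0\}$. Then $A_\theta\subseteq\{0\}\times[0,3]$, and on $A_\theta$ we have $s'=(\lambda-\frac18)s_0+\frac38s_1\le\frac34\max(s_0,s_1)$. So $A_\theta=\{(0,0)\}$. □

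The third step simulates a counter machine (Minsky 1967) with bounded real coordinates, in the manner of Koiran, Cosnard, and Garzon (1994). Each state has two witnesses. One is its successor. The other is an initial state on the same input, which keeps unreachable states from supporting each other on rejected inputs.

**Lemma 3** *Let $F\subseteq[0,1]\times[-1,1]^k$ be effectively closed. There is a polynomial $p$ satisfying the hypothesis of Lemma 2, with $x=(w,v)$ and $w\in\mathbb R^k$, such that the $w$-components of the nonzero points of $E_\theta$ are exactly the $w\ne0$ with $(\theta,w)\in F$.*

*Proof.* Consider a counter machine with a read-only input $(\theta,w)$ and $k+2$ real registers. A register $\rho$ can be set to $0$ or to $(\rho\pm1)/2$, so the machine can load it with any dyadic number in $(-1,1)$. The machine can also *check* a polynomial inequality $\gamma\ge0$ in the input and registers. If the check fails, there is no next step.

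Our machine first checks that $1-w_i^2\ge0$ for each $i$. It then enumerates open balls, disjoint from $F$, that cover the rest of $[0,1]\times[-1,1]^k$. We can take their centers to be dyadic points of $(-1,1)^{k+1}$ and their radii to be dyadic numbers in $(0,1)$. It loads each ball and checks that the input is outside it, idling if the enumeration ends. Thus it runs forever iff $(\theta,w)\in F$.

Represent a state by a vector $\xi$. Its coordinates are a rational code in $[0,1]$ for the current instruction, a number $t=2^{-i}$ for each counter with value $i$, the registers, a *slack* coordinate $\eta$, and a *padding* coordinate. Using primes for the next state, the steps are described by equations:

- Increment: $t'=t/2$.
- Branch on zero: $t=t'=1$.
- Decrement: $t'=2t$ and $\frac12-t=\eta'^2$.
- Register operations: $\rho'=0$ or $\rho'=(\rho\pm1)/2$.
- Check: $\gamma=\eta'^2$, with $\gamma$ scaled to be at most $1$ when its arguments are in $[-1,1]$.

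Each step also specifies the two instruction codes and leaves the other counters and registers unchanged. Sums of squares express conjunction, and products express disjunction. So one polynomial $\mathrm{Step}(\theta,w,\xi,\xi')$ vanishes exactly on the legal steps. Another, $\mathrm{Init}(\xi)$, vanishes exactly on the initial states, whose slack and padding are unrestricted. From an initial state, any sequence of legal steps follows the actual computation, apart from slack and padding.

Let $m=k+\dim\xi$. For $x=(w,v)$, $y=(w',v')$ and $z=(w'',v'')$, let $p$ be the sum of the squares of the coordinates of $w'-w$ and $w''-w$, and of the three quantities

$$|v|^2-|w|^4(m-|w|^2),\qquad|w|^{2I}\,\mathrm{Step}\Big(\theta,w,\frac v{|w|^2},\frac{v'}{|w|^2}\Big),\qquad|w|^{2I}\,\mathrm{Init}\Big(\frac{v''}{|w|^2}\Big).$$

Here $I$ is large enough to clear denominators. The vanishing of the first quantity bounds $x$, and implies $w\ne0$ whenever $x\ne0$.

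Let $(w,v)\in E_\theta$ be nonzero. Its witness $z$ is a nonzero point of $E_\theta$ that encodes an initial state on input $(\theta,w)$. Following the witnesses $y$ from there gives an infinite run, so $(\theta,w)\in F$.

Conversely, let $(\theta,w)\in F$ with $w\ne0$, and let $\xi_0,\xi_1,\dots$ be the run. All coordinates other than the padding can be taken in $[-1,1]$, so we can choose the padding to make $|\xi_i|^2=m-|w|^2$. The points $(w,|w|^2\xi_i)$ then form a self-supporting set. □

## Expressiveness

We can now describe all the answers that a positive recursive KB can give.

**Theorem 1** *A set $C\subseteq\mathbb R^k$ is the credal set of a query to a rational positive recursive KB iff it is a convex, effectively closed subset of $\Delta_k$ that contains an algebraic point. Two part names suffice.*

*Proof. Necessity.* By (1), $C$ is the intersection of a computable sequence of rational polytopes, so it is convex and effectively closed. These polytopes lie in $\Delta_k$ because the potentials are positive.

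By Brouwer's theorem, there is a distribution $\nu$ over types such that

$$\nu(c)\propto h(c)\prod_P(W_P\nu)(c),\qquad\text{where }(W_P\nu)(c)=\sum_dW_P(c,d)\nu(d).\tag{4}$$

By Tarski's theorem we can take $\nu$ to be algebraic. We now use the standard construction of a Markov chain on a tree (Zachary 1983). Draw the top object's type from $\nu$. Independently for each $P$, give part $P$ of an object of type $c$ the type $d$ with probability $W_P(c,d)\nu(d)/(W_P\nu)(c)$.

By (4), the law of the types down to depth $j$ is proportional to the product of the factors of the shallower objects, times $\prod_{|u|=j}\nu(\sigma_u)$. So this is a Gibbs measure. It gives algebraic probability to every event that depends on finitely many objects.

*Sufficiency.* Let $a\in C$ be algebraic. Since $a$ is computable, $F=[0,1]\times(C-a)$ is effectively closed. Apply Lemmas 3 and 2, and set $\theta=0$. Because $C-a$ is convex and contains $0$, the resulting attractor projects onto $C-a$ in the coordinates $w$.

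Next we obtain each $\{a_i\}$ as an attractor. Let $g$ be the minimal polynomial of $a_i$, of degree $r$. Since $g'(a_i)\ne0$, there is a rational $\kappa$ with $|1-\kappa g'(a_i)|<\frac12$. Let $f_i(t_1,\dots,t_r)$ be the symmetric multi-affine polynomial with $f_i(t,\dots,t)=t-\kappa g(t)$. At $(a_i,\dots,a_i)$, each of its partial derivatives is $(1-\kappa g'(a_i))/r$. Near that point, therefore,

$$|f_i(t_1,\dots,t_r)-a_i|\le\tfrac12\max_j|t_j-a_i|.$$

A short rational interval with $a_i$ close to its midpoint is thus a trap, with attractor $\{a_i\}$.

Pad these $k+1$ maps to a common number of arguments and take their direct product. The product $T$ of their traps is a trap, and its attractor $A$ is the product of their attractors. Let $o$ be the linear map that adds the $k$ new coordinates to $w$. Then $o(A)=C$.

It remains to shrink the trap until $o$ maps it into $\Delta_k$. Let $\Phi_\delta(S)=\Phi(S)+[-\delta,\delta]^d$, where $d$ is the dimension of $T$. For small rational $\delta>0$ we have $\Phi_\delta(T)\subseteq T$. The rational polytopes $T_j=\Phi_\delta^j(T)$ then decrease, and $\Phi(T_j)\subseteq\operatorname{int}T_{j+1}$. Each is therefore a trap. Since $A\subseteq T_j\subseteq T$, its attractor is $A$.

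The set $o^{-1}(\Delta_k)$ is an open neighborhood of $A$, so it contains $\Phi^j(T)$ for some $j$. By continuity, it contains $T_j$ when $\delta$ is small enough. Applying Lemma 1 to $T_j$ completes the proof. □

For a yes/no query, the theorem reads as follows.

**Corollary 1** *The possible probability intervals are the single algebraic numbers in $(0,1)$, and the intervals $[\alpha,\beta]$ with $0<\alpha<\beta<1$, $\alpha$ computably approximable from below, and $\beta$ computably approximable from above.*

For example, no rational positive KB can say that a probability is exactly $1/\pi$, but one can say exactly that it lies between $1/\pi$ and $1/3$. There is also a fixed KB whose lower probability for some query is the halting probability $\Omega$ (Chaitin 1975). By contrast, if the answer to a query is known to be a point, it can be computed exactly by solving (4).

Theorem 1 also compares part hierarchies with arbitrary networks.

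**Corollary 2** *Consider an infinite Markov network over Boolean variables. Suppose each variable appears in finitely many potentials, which are positive, rational and computable from the variable. If the credal set of a query on finitely many variables contains an algebraic point, and in particular if it has nonempty interior, then it is the credal set of a query to a rational positive recursive KB with two part names.*

*Proof.* Equation (1) holds with any computable increasing sequence of finite sets that exhausts the variables. So the credal set is a convex, effectively closed subset of $\Delta_k$, and Theorem 1 applies. □

This covers the $\sigma$-determinate Markov logic networks of Singla and Domingos (2007) whose clause weights are logarithms of rationals. It also covers the three-dimensional Ising model, which Domingos and Webb use to mark the limits of TML. With rational potentials and no external field, the credal set of one spin contains $\frac12$ by symmetry, so a recursive KB reproduces the spontaneous magnetization exactly. The KB depends on the query, and gives no faster way to answer it.

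## Determinacy

We now turn to the way determinacy depends on the weights. The *phase diagram* of a polynomial family is the set of $\theta\in[0,1]$ for which $K_\theta$ is not determinate.

**Theorem 2** *A set $S\subseteq[0,1]$ is the phase diagram of a polynomial family of positive recursive KBs iff it is effectively $F_\sigma$. Two part names suffice.*

*Proof. Necessity.* For $j>m$, let $\delta_{m,j}(\theta)$ be the largest difference between the probabilities that two boundary conditions at depth $j$ give to an event on the types at depth at most $m$. This is the maximum of finitely many rational functions of $\theta$, which have no poles in $[0,1]$ and can be computed from $m$ and $j$. By (1), $K_\theta$ is not determinate iff

$$\exists m\ \exists i\ge1\ \forall j>m:\quad\delta_{m,j}(\theta)\ge1/i.\tag{5}$$

For fixed $m$ and $i$, this condition defines an effectively closed set, uniformly in $m$ and $i$.

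*Sufficiency.* Let $S=\bigcup_{i\ge1}F_i$, with the $F_i$ uniformly effectively closed. Then

$$F=\big([0,1]\times\{0\}\big)\cup\bigcup_i\big(F_i\times\{2^{-i}\}\big)$$

is effectively closed. Lemma 3 gives a polynomial for which $E_\theta\ne\{0\}$ iff $\theta\in S$. By Lemma 2, the corresponding attractor has more than one point iff $\theta\in S$. Now apply Lemma 1 with $k=1$ and $o\equiv\frac12$. □

For example, there is a family that is determinate exactly when $\theta$ is irrational. Theorem 2 also gives the exact complexity of recognizing determinacy.

**Corollary 3** *Determinacy of rational positive recursive KBs is $\Pi^0_2$-complete, even for two part names and one fixed set of types.*

*Proof.* Membership follows from (5). For hardness, let $\{a\in\mathbb N:\exists i\,\forall j\,R(a,i,j)\}$ be a $\Sigma^0_2$-complete set, with $R$ decidable. Let $F_{a,i}$ be $\{2^{-a}\}$ if $\forall j\,R(a,i,j)$, and empty otherwise. These sets are uniformly effectively closed, so their union is the phase diagram of a single family $K_\theta$. The computable map $a\mapsto K_{2^{-a}}$ reduces the complement of the complete set to determinacy. □

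## Extensions and Discussion

Two part names are the fewest possible. With one, the domain is a chain, and every positive KB is determinate by the Perron–Frobenius theorem.

Our theorems follow a pattern set by Hochman and Meyerovitch (2010), who characterized the entropies of multidimensional shifts of finite type by a computability condition. The closest result we know for Gibbs measures is due to Gayral, Sablik, and Taati (2023). They characterize, up to computable affine homeomorphism, the sets of zero-temperature accumulation points of uniformly chaotic models on $\mathbb Z^2$. Theorem 1 concerns fixed finite weights, and obtains the set of query probabilities itself. Its algebraic-point condition reflects the finite system (4), which is special to trees.

Bausch, Cubitt, and Watson (2021) construct uncomputable phase diagrams for the ground states of two-dimensional quantum systems, and Purcell, Li, and Cubitt (2024) place such a transition at $\Omega$. Theorem 2 applies to classical models with positive potentials, and identifies every diagram that can occur.

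Our results have three limitations. The constructions use a very large number of types. They give the two parts different potentials, so they do not cover KBs whose parts are all interchangeable. Finally, our proof that a credal set contains an algebraic point uses positivity, and we leave open whether this remains true when some potentials are zero.

## Conclusion

Allowing a class to have two parts of its own class turns TML into a nearly universal language for sets of probabilities. With positive rational potentials, its answers are exactly the convex, effectively closed sets of positive distributions that contain an algebraic point. Its phase diagrams are exactly the effective $F_\sigma$ sets. In particular, no decidable syntactic condition can select precisely the recursive KBs that define a single distribution.

Directions for future work include interchangeable parts, zero potentials, the smallest number of types for which uncomputable answers occur, and restricted forms of recursion that retain TML's efficient inference.
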